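# Optimal Spectral Learning of Refinement HMMs at Every Sequence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratos et al. (2013) showed that the operators of a refinement HMM can be estimated consistently when certain feature matrices have full rank. Under the same conditions, we give a polynomial-time algorithm whose $\ell_1$ error over all labeled sequences is $O(\sqrt{D/M})$. Here $M$ is the number of training sequences, $D$ is the size of the operators, and the constant is absolute. Singular values enter only through a threshold on $M$ that is nearly linear in the vocabulary size. Neither the error nor the threshold depends on the mean sequence length. A matching lower bound holds at every mean length of at least two, provided the vocabulary is large or the transitions have full rank.

## 1 Introduction

A sequence labeler is trained on $M$ sequences of words paired with labels, and must then label new sequences. A refinement HMM (R-HMM) models such data by splitting each of $l$ labels into $m$ hidden states, which emit words from a vocabulary of size $n$. Theorem 5.1 of Stratos et al. (2013) expresses the operators of this model through observable moments, under rank conditions on four feature functions. It yields a consistent estimator with no local optima.

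Consistency does not say how much data is needed. The standard finite-sample bound for spectral learning is Theorem 6 of Hsu et al. (2012). For $\ell_1$ error $\varepsilon$ on HMM strings of length $N$, it asks for a number of sequences of order
$$\frac{N^2}{\varepsilon^2}\Big(\frac{m}{\sigma_O^2\sigma_P^4}+\frac{mn_0}{\sigma_O^2\sigma_P^2}\Big),$$
where $\sigma_O,\sigma_P$ are singular values of the emission and bigram matrices and $n_0\le n$ is an effective vocabulary size.

We show that an R-HMM can be learned in polynomial time from
$$O(D/\varepsilon^2)+n\cdot\mathrm{poly}(\log n,\,1/\sigma,\,\rho)$$
sequences. Here $D=l^2m^3+lmn$, the number $\sigma$ quantifies the rank conditions, and $\rho$ bounds the scale-free ratio $\mathbf E[N^2]/\mathbf E[N]^2$. The mean length does not appear, and the singular values no longer multiply $1/\varepsilon^2$. With full-rank transitions, $D$ can be replaced by the parameter count $l^2m^2+lmn$, which is optimal.

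Long sequences are the main difficulty. A spectral estimate based on all positions has entrywise error of order $(MN)^{-1/2}$. Such errors can accumulate linearly along a sequence, for instance when a true transition probability is zero. For $N\gg M$, the estimate may therefore be far from the truth in $\ell_1$. We constrain it using windows of many lengths, and prove that the law of a short block is almost linear on the constrained set. We then fit this linear model by reweighted least squares and transfer the guarantee from blocks to sequences.

## 2 Related Work

Polynomial-time learning of full-rank HMMs is due to Mossel and Roch (2006) and Hsu et al. (2012). Finite-sample analyses were extended to reduced operators by Foster et al. (2012), to latent-variable PCFGs by Cohen et al. (2014), and to finitely correlated states by Fanizza et al. (2023). These bounds on the joint distribution carry polynomial factors in the length and the conditioning.

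Tran et al. (2016) and Mattila et al. (2017) improve the asymptotic efficiency of moment estimators. The latter assume known emissions and positive parameters. Han et al. (2024) obtain optimal prediction risk with an algorithm that is inefficient for many states. Rates for recovering the hidden parameters do depend on the separation of the states (Abraham et al., 2023; see also Pham et al., 2026). We know of no published polynomial-time learner for these models with an optimal, length-independent $\ell_1$ guarantee.

Several of our tools come from earlier work. Correcting a preliminary estimate is Le Cam's one-step method (van der Vaart, 1998), fitting an HMM to blocks follows Rydén (1994), and past features are used as instruments by Hefny et al. (2015). Our forgetting argument combines information bounds like those of Even-Dar et al. (2007) and Sharan et al. (2018) with exterior products, as in Atar and Zeitouni (1997). The weights adapt the Lewis-weight iteration of Cohen and Peng (2015), and the Monte Carlo sums adapt Knuth (1975).

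## 3 The R-HMM Model

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_k$ for the $k$th singular value, and $[[\cdot]]$ for an indicator. Logarithms have base 2. The symbols $O$ and $\Omega$ hide only absolute constants.

For a function $f$ and weights $Q\ge0$ on a finite set, let
$$\|f\|_Q^2=\sum_z|f(z)|^2/Q(z),$$
with $0/0=0$ and the Frobenius norm for matrix values. The *mass* of $Q$ is $\sum_zQ(z)$. Cauchy–Schwarz gives
$$\|f\|_1^2\le\|f\|_Q^2\,\mathrm{mass}(Q),\qquad \Big\|\sum_i f_i\Big\|^2_{\sum_i Q_i}\le\sum_i\|f_i\|_{Q_i}^2. \tag{1}$$
In particular, marginalizing both $f$ and $Q$ does not increase $\|f\|_Q$.

### 3.2 Definition of an R-HMM

A *state* $s=(a,h)$ consists of a label $a\in[l]$ and a hidden state $h\in[m]$. The first state is drawn from $\pi$. Each state emits a word $x\in[n]$ with probability $o(x|s)$, and then moves to a new state or to the stop state $*$. Counting $*$, there are $S=lm+1$ states.

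The row vector $o^a_x$ lists the probabilities $o(x|a,h)$. The matrix $T^{b|a}$ holds the transition probabilities from label $a$ to $b\in[l]\cup\{*\}$, with one column for each $h$. Stacking over $b$ gives $T^a\in\mathbb R^{S\times m}$.

The learner sees *skeletal sequences* $(a_1\dots a_N,x_1\dots x_N)$, whose law is $P$. We assume that sequences end almost surely, and write $\bar N=\mathbf E[N]$.

## 4 Operators for the Forward-Backward Algorithm

*Operators* consist of row vectors $c^a_x\in\mathbb R^m$, column vectors $c^1_a\in\mathbb R^m$, and tensors $C^{b|a}$. Each tensor maps a row vector linearly to an $m\times m$ matrix, or to a $1\times m$ matrix if $b=*$. A skeletal sequence receives the weight
$$C^{*|a_N}(c^{a_N}_{x_N})\cdots C^{a_2|a_1}(c^{a_1}_{x_1})\,c^1_{a_1}.$$
The forward-backward algorithm computes the marginals $\mu(a,i)$ of these weights.

We encode position $t$ by the *letter* $y_t=(a_t,x_t,a_{t+1})$, where $a_{N+1}=*$, and put $y_t=\bot$ for $t>N$. Divide the coordinates of $\mathbb R^S$ into a group of $m$ for each label and a last group of one for $*$. Let $B_{(a,x,b)}$ map group $a$ to group $b$ by $C^{b|a}(c^a_x)$ and vanish on the other groups. Let $B_\bot$ project onto the last coordinate. For $u=y_1\dots y_k$, put $B_u=B_{y_k}\cdots B_{y_1}$. The weight above is then $e^\top B_uc^1$, where $c^1$ stacks the $c^1_a$ and a zero, and $e^\top$ sums the first coordinates of all groups.

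Fix column vectors $r^a_x\in\mathbb R^m$ with first coordinate 1 and norm at most $\sqrt2$. Call $\theta=(C^{b|a},c^a_x)$ *normalized* if, for all $a$ and $v$,
$$\sum_xr^a_xc^a_x=\mathrm{Id},\qquad\sum_b\big(\text{first row of }C^{b|a}(v)\big)=v.$$
These constraints are affine. Let $r(a,x,b)$ be $r^a_x$ placed in group $a$, and let $r(\bot)$ be the last basis vector. Normalized operators satisfy
$$\sum_yr(y)\,e^\top B_y=\mathrm{Id},\qquad\sum_ye^\top B_y=e^\top. \tag{2}$$

**Proposition 4.1.** *Suppose that each $H^a=\sum_xr^a_xo^a_x$ is invertible, and put $H^*=1$. The operators*
$$C^{b|a}(v)=H^bT^{b|a}\mathrm{diag}(vH^a)(H^a)^{-1},\quad c^a_x=o^a_x(H^a)^{-1},\quad c^1_a=H^a\pi^a \tag{3}$$
*are normalized and give the law $P$. If $h_s$ denotes the column for state $s$ of $\mathrm{diag}(H^1,\dots,H^l,1)$, then $B_uh_s=\sum_{s'}\Pr(u,s'|s)\,h_{s'}$.*

This is a special case of Theorem 4.1 of Stratos et al. (2013). The products telescope, and normalization holds because the first row of each $H^a$ consists of ones. We denote these true operators by $\theta^*$ and $B^*$.

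## 5 Optimal Estimation of R-HMMs

### 5.1 Random Variables

At position $t$ we are given four feature vectors, scaled to have norm at most 1:

- $\phi_t$, a function of the future $(a_t\dots a_N,x_t\dots x_N)$;
- $\psi_t$, a function of the past $(a_1\dots a_t,x_1\dots x_{t-1})$;
- $\xi_t=\xi(a_t,x_t)$, a function of the present;
- $\upsilon_t$, a function of the destiny, which is the skeletal sequence with $x_t$ removed.

Write $\langle Z\rangle=\mathbf E[\sum_{t\le N}Z_t]/\bar N$, and define
$$\nu(s)=\langle[[s_t=s]]\rangle,\quad\Omega^a_1=\langle[[a_t=a]]\phi_t\psi_t^\top\rangle,\quad\Omega^a_2=\langle[[a_t=a]]\xi_t\upsilon_t^\top\rangle.$$
Let the columns of $\bar\phi^a,\bar\psi^a,\bar\xi^a,\bar\upsilon^a$ be the feature means given $(a,h)$, and let $\Gamma^a=\mathrm{diag}(\nu(a,\cdot))$. Conditional independence gives
$$\Omega_1^a=\bar\phi^a\Gamma^a(\bar\psi^a)^\top,\qquad\Omega_2^a=\bar\xi^a\Gamma^a(\bar\upsilon^a)^\top. \tag{4}$$
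Stratos et al. draw one uniform position from each sequence. That introduces a factor $1/N$, which couples past and future. We weight all positions equally so that (4), which their proof also uses, is exact.

### 5.2 Estimation of the Operators

**Condition 1.** $\sigma_m(\Omega^a_1)\ge\sigma$ and $\sigma_m(\Omega^a_2)\ge\sigma$ for all $a$.

**Condition 2.** $\mathbf E[N^2]\le\rho\bar N^2$.

By (4), Condition 1 holds for some $\sigma>0$ exactly when the four mean matrices have rank $m$ and every state has positive probability. These are Conditions 6.1 and 6.2 of Stratos et al. Condition 2 always holds for some $\rho$. If the stopping probability is constant, however small, it holds with $\rho=2$. The next condition is optional.

**Condition 3.** $\sigma_m(T^a)\ge\sigma$ for all $a$.

**Theorem 5.1.** *There are an absolute constant $c_0$ and a randomized algorithm with the following property. Assume Conditions 1 and 2, and let $D=l^2m^3+lmn$. Given $m,\sigma,\rho$ and*
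$$M\ge n\,\big(2\rho\sigma^{-1}\log 2M\big)^{c_0}$$
*independent skeletal sequences, the algorithm returns operators whose weights $\hat P$ satisfy, with probability at least $9/10$,*
$$\sum_{N\ge1}\ \sum_{a_1\dots a_N,\,x_1\dots x_N}\big|\hat P(a,x)-P(a,x)\big|=O\big(\sqrt{D/M}\big).$$
*The number of arithmetic operations and feature evaluations is polynomial in the total length of the sample and the feature dimensions. If Condition 3 is also assumed, the same holds with $D=l^2m^2+lmn$.*

The theorem also controls labeling error. On input $x$, decoding position $i$ from $\hat\mu$ loses at most $\sum_a|\hat\mu(a,i)-\mu(a,i)|$ against the optimal decoder. This is at most the $\ell_1$ error over the labelings of $x$. Hence the expected fraction of wrong labels is within $O(\sqrt{D/M})$ of optimal.

**Theorem 5.2.** *Let $m\ge2$, $n\ge2m$, $\bar N\ge2$ and $M\ge l^2m^2+lmn$. For every estimator there is an R-HMM of mean length $\bar N$, satisfying Conditions 1–3 with $\sigma=1/(14lm)$ and $\rho=2$, on which the $\ell_1$ error is $\Omega\big(\sqrt{(l^2m^2+lmn)/M}\big)$ with probability greater than $1/10$.*

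Thus the rate in Theorem 5.1 is optimal under Condition 3. It is also optimal without that condition when $n\ge lm^2$.

## 6 The Estimation Algorithm

Divide the sample into five batches. At the cost of a constant factor, let $M$ denote the size of each. Let $K$ be the number of positions in batch 1, and put
$$\hat N=K/M,\qquad\eta=\sqrt{D/M},\qquad\delta=\sqrt{D/K},\qquad X=2\rho\sigma^{-1}\log2M.$$

The letter $A$ denotes a quantity $X^{O(1)}$ that may change between occurrences. In the algorithm it is a sufficiently large fixed power of $X$. **It never depends on $\bar N$.** The integers $L_0$ and $\Lambda$ are also of size $X^{O(1)}$, and are chosen in the proofs in that order. The exponent $c_0$ is chosen last, so that $A\eta$ is as small as we need.

Let $L$ be the least power of two above $20L_0\log K$, where $L_0\ge X$. Since $L\le A\log2\hat N$, any fixed $\alpha,\beta>0$ satisfy
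$$L^\alpha\le A\hat N^\beta,\qquad L^\alpha\delta^\beta\le A\eta^\beta\ll1. \tag{5}$$
Each proposition below assumes the conclusions of the earlier ones. Proofs are in the appendix.

### 6.1 The Spectral Estimate

From batch 1, let $q(x)$ be $1/n$ plus the relative frequency of $x$. Let $U^a$ contain the top $m-1$ left singular vectors of the empirical cross-covariance of $\xi$ and $\psi$ at positions labeled $a$. Set $r^a_x=(1,(U^a)^\top\xi(a,x))$.

On batch 2, let $\hat{\mathbf E}$ denote the sum over positions divided by $K$. With $r_t=r^{a_t}_{x_t}$ and $r_{N+1}=1$, define $\tilde\theta$ by
$$\begin{aligned}
\hat\Sigma^a&=\hat{\mathbf E}\big[[[a_t=a]]\,r_t\psi_t^\top\big],\\
\tilde c^a_x&=\hat{\mathbf E}\big[[[a_t=a,x_t=x]]\,\psi_t^\top\big](\hat\Sigma^a)^+,\\
\tilde C^{b|a}(v)&=\hat{\mathbf E}\big[[[a_t=a,a_{t+1}=b]]\,(vr_t)\,r_{t+1}\psi_t^\top\big](\hat\Sigma^a)^+.
\end{aligned}$$
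Let $\Theta_0$ be the convex set of normalized $\theta$ with $\|C-\tilde C\|\le A\delta$ and $\|c^a_x-\tilde c^a_x\|\le A\delta q(x)$ for all $a,x$.

**Proposition 6.1.** *With probability at least $0.97$, $\hat N$ is within a factor 2 of $\bar N$, $\|(H^a)^{-1}\|\le A$, $o(x|s)\le Aq(x)$, and both $\tilde\theta$ and $\theta^*$ lie in $\Theta_0$.*

Write $\omega(B)=\sqrt{\sigma_1(B)\sigma_2(B)}$.

**Proposition 6.2.** *There is an efficiently computable $R>0$ on strings of length at most $L$ such that, for $\theta,\theta'\in\Theta_0$ and $|u|=k\le L$:*

*(a) $R(uv)\le R(u)R(v)$ and $\sum_{|u|=k}R(u)\le A$.*

*(b) $\|B^\theta_u\|\le R(u)$. The difference $B_u^{\theta'}-B_u^\theta$ and its linear part in $\theta'-\theta$ have norm at most $Ak\delta R(u)$, and they differ by at most $A(k\delta)^2R(u)$.*

*(c) $\sum_{|u|=k}\omega(B^\theta_u)\le A\,2^{-k/L_0}$.*

### 6.2 Constraints from Windows

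Let $g$ be a linear map from parameter directions to functions on a finite set, and let $Q$ be positive weights. Define a matrix $G$ and a seminorm by
$$v^\top Gv=\|gv\|_Q^2+\|v\|^2/K,\qquad[f]_Q=\max_{v^\top Gv\le1}\sum_z\frac{f(z)\cdot(gv)(z)}{Q(z)}.$$
Our parameter sets have dimension at most $4D$ and diameter at most 1. For $\|v\|\le1$,
$$[f]_Q\le\|f\|_Q,\qquad\|gv\|_Q\le[gv]_Q+\delta. \tag{6}$$
The second inequality follows by testing in direction $v$.

On batch 3, place $\psi_t$ in a separate copy of the feature space for each label. Put $\hat\Sigma=\hat{\mathbf E}[r(y_t)\psi_t^\top]$. For $0\le i\le\log L$ and strings $u$ of length $\ell=2^i$, let
$$\check B_u=\hat{\mathbf E}\big[[[y_t\dots y_{t+\ell-1}=u]]\,r(y_{t+\ell})\psi_t^\top\big]\hat\Sigma^+,\qquad Y(u)=\|\tilde B_u\|+\delta^{1/2}R(u).$$
Let $g_i$ be the derivative of $(B_u^\theta)_{|u|=\ell}$ at $\tilde\theta$, and let $t_i=1+\min(i,\log L-i)$. Define the convex set $\Theta_1\subseteq\Theta_0$ by requiring, for every $i$,
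$$\big[\tilde B+g_i(\theta-\tilde\theta)-\check B\big]_Y\le At_i2^{i/2}\delta,$$
where the seminorm uses $g_i$.

**Proposition 6.3.** *With probability at least $0.97$, $\theta^*\in\Theta_1$. For all $\theta,\theta'\in\Theta_1$, on strings of length $2^i$,*
$$\|B^\theta-B^{\theta'}\|_Y\le At_i2^{i/2}\delta.$$

### 6.3 Reweighted Least Squares

A *block* is a pair $z=(j,u)$ with $j\in\{0,1\}$ and $|u|=L$. Each sequence in batch 4 contributes its first $L$ letters, with $j=0$. For each sequence in batch 5, draw a uniform offset in $[L]$. Starting there, take consecutive blocks with $j=1$ for as long as the starting position is at most $N$.

Assign each block independently to stage 0 with probability $1/2$, or to stage $k\ge1$ with probability $\alpha_k=1/(4k^2)$. Otherwise discard it. Let $\hat p_k$ be the block counts of stage $k$ divided by $\alpha_kK$.

Extend $\theta$ by two vectors $w_0,w_1\in\mathbb R^S$ with last coordinate zero, and put
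$$p_\theta(j,u)=e^\top B^\theta_uw_j.$$
The true values are $w_0^*=c^1/\hat N$ and $w_1^*=\sum_sn_sh_s/K$, where $n_s$ is the *realized* number of batch 5 blocks starting in state $s$. Using realized counts avoids any mixing assumption. Write $p=p_{\theta^*}$.

Let $\tilde w_j$ be $2/K$ times the sum of $r(\text{first letter})$ over the stage 0 blocks of type $j$. Let $\Theta$ extend $\Theta_1$ by the constraints
$$\|w_j-\tilde w_j\|\le A\delta/\sqrt L,\qquad\|w_j\|\le A/L.$$
Choose any $\theta_1\in\Theta$, and let $p^{\rm lin}_\theta=p_{\theta_1}+g(\theta-\theta_1)$ be the linearization there. The next proposition is the key to length independence, because its constants do not involve $L$.

**Proposition 6.4.** *There is an efficiently computable $F\ge R$ on blocks, of mass at most $A$, with the following property. If $\theta,\theta'\in\Theta$, $\tau\ge\delta^2$ and $Q\ge|p^{\rm lin}_{\theta'}|+\tau F$, then*
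$$\|p_\theta-p^{\rm lin}_\theta\|_Q\le\delta+A\delta^2/\sqrt\tau.$$

Figure 1 gives the rest of the algorithm. In it, $g_z$ is the gradient at block $z$.

> **Input:** the set $\Theta$, the point $\theta_1$, and the counts $\hat p_k$
>
> Put $\tau_k=\Lambda^42^k\delta^2$, let $J$ be the least index with $\tau_J\ge1$, and set $\theta\leftarrow\theta_1$. For $k=J,\dots,1$:
>
> **[Weights]** Set $Q_0=|p^{\rm lin}_\theta|+\tau_kF$. Starting from $Q=Q_0$, repeat $O(\log K)$ times, recomputing $G$ from $Q$ each time:
> $$Q(z)\leftarrow\max\Big\{Q_0(z),\ \sqrt{(\tau_k/D)\,g_z^\top G^{-1}g_z}\Big\}.$$
> **[Method of Moments]** Set $\theta\leftarrow\arg\min_{\theta'\in\Theta}[p^{\rm lin}_{\theta'}-\hat p_k]_Q$.
>
> **Output:** the final operators $\hat\theta$, with $\hat c^1=\hat N\hat w_0$

*Figure 1: The reweighted least squares stage.*

**Proposition 6.5.** *With probability at least $0.97$, we have $n_s\ge M\bar N\nu(s)/(2L)$ for all $s\ne*$, and*
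$$p_{\hat\theta}-p=\Delta_1+\Delta_2,\qquad\|\Delta_1\|_p=O(\delta),\qquad\|\Delta_2\|_1\le A\delta^2.$$

**Proposition 6.6.** *These conclusions imply $\|\hat P-P\|_1\le O(\eta)+A\eta^2$.*

Since $A\eta\le1$, this is the error bound of Theorem 5.1.

## 7 Conclusion

The conditions that make spectral estimation of R-HMMs consistent also permit efficient estimation at rate $\sqrt{D/M}$, however long the sequences are. We have not optimized the exponent $c_0$. As with the original estimator, the output consists of operators and may give small negative weights. When $n<lm^2$ and Condition 3 fails, a gap of at most a factor $m$ remains between our upper and lower bounds on the leading term of the sample size.

## Appendix

We first record three consequences of the conditions.

1. Deleting the term for $h$ in (4) leaves a matrix of rank less than $m$. Hence $\nu(s)\ge\sigma$, so $lm\le1/\sigma$ and $D\le An$.
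2. Equation (4) gives $\sigma_m(\bar\xi^a)\ge\sigma$ and $\sigma_m(\bar\psi^a\Gamma^a)\ge\sigma/\sqrt m$.
3. The remaining lengths at all positions of a sequence sum to at most $N^2$. Hence the expected remaining length from any state is at most $\rho\bar N/\sigma$.

### Proof of Proposition 6.1

Sum a bounded statistic over the positions of a batch and divide by $M\bar N$. By Condition 2, the result has mean squared error $O(\rho/M)$. We apply Chebyshev's inequality to the $O(lm)$ such statistics used below. In particular, the batch lengths and state counts are within a factor 2 of their means.

Fix $a$, and let $\gamma$ be $\nu(a,\cdot)$ normalized to sum to one. The population cross-covariance is $\bar\xi^a(\mathrm{Id}-\gamma\mathbf 1^\top)\mathrm{diag}(\gamma)(\bar\psi^a)^\top$. It has rank $m-1$, range $\bar\xi^a(\mathbf 1^\perp)$, and nonzero singular values at least $1/A$. Its estimate has error at most $A/\sqrt M$. Singular subspace perturbation (Wedin, 1972) then gives $\|(U^a)^\top z\|\ge\|z\|/2$ on that range.

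For $v=\alpha\gamma+v_0$ with $v_0\perp\mathbf 1$, it follows that
$$\|H^av\|\ge\max\{|\alpha|,\ \sigma\|v_0\|/2-|\alpha|\}.$$
Thus $\|(H^a)^{-1}\|\le1+4/\sigma$. The matrix $\hat\Sigma^a$ estimates $(\bar N/\hat N)H^a\Gamma^a(\bar\psi^a)^\top$, so $\sigma_m(\hat\Sigma^a)\ge1/A$. Summing the definitions of $\tilde c$ and $\tilde C$ now shows that $\tilde\theta$ is normalized.

We use the following inequality of Pinelis (1994). A Hilbert-space martingale with increments at most $b$ and total conditional variance at most $V$ stays within $O(\sqrt{V\lambda}+b\lambda)$ of zero with probability at least $1-2e^{-\lambda}$. We concatenate each batch, stop after $4M\bar N$ positions, and take $\lambda=O(\log M)$ for a union bound. Let $\mathcal F_t$ contain everything before position $t$, together with $s_t$.

Put $\bar o=\max_so(x|s)$. The count of $x$ in batch 1 is at least $\sigma K\bar o/4-A(\sqrt{K\bar o}+1)$. Hence $\bar o\le Aq(x)$ and $\|c^a_x\|\le Aq(x)$.

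On batch 2,
$$(\tilde c^a_x-c^a_x)=\hat{\mathbf E}\big[[[a_t=a]]\,([[x_t=x]]-c^a_xr_t)\,\psi_t^\top\big](\hat\Sigma^a)^+.$$
Given $\mathcal F_t$, each summand has mean zero, norm at most $A$, and second moment at most $Aq(x)$. The error is therefore at most $A(\sqrt{q(x)/K}+1/K)$. This is at most $A\delta q(x)$, because $q(x)\ge1/n$ and $D\ge n$.

For $\tilde C$, the residual is $[[a_{t+1}=b]](vr_t)r_{t+1}-C^{b|a}(v)r_t$. It also has conditional mean zero. Treating odd and even positions as two martingales gives error $A/\sqrt K\le A\delta$. ∎

### Proof of Proposition 6.2

Put $q(a,x,b)=q(x)$ and $q(\bot)=1$. Proposition 4.1 gives $\sum_{|u|=k}\|B^*_u\|\le A$ for all $k$. On $\Theta_0$ we have $\|B^\theta_y-B^*_y\|\le A\delta q(y)$. Expanding the product and using (5),
$$\sum_{|u|=k}\|\tilde B_u\|\le A(1+A\delta)^k\le A\qquad(k\le L).$$
For $u=y_1\dots y_k$, define
$$R(u)=\sum_{I\subseteq[k]}\ \prod_{t\in I}\frac{\kappa q(y_t)}k\ \prod_v\|\tilde B_v\|,$$
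where $v$ runs over the maximal substrings of $u$ outside $I$, and $R(\emptyset)=1$. Dynamic programming evaluates $R$. Choose $\kappa=1/A$ small enough that its mass is at most $A(1+1/k)^k$. Splitting a substring at the boundary between two strings proves submultiplicativity. This gives (a).

For (b), consider $\theta+\zeta(\theta'-\theta)$ with complex $|\zeta|\le1/(Ak\delta)$. Each letter matrix stays within $\kappa q(y)/k$ of $\tilde B_y$, so the product has norm at most $R(u)$. The radius exceeds 2 by (5), and Cauchy's estimates give (b).

For (c), start the true chain from a uniform state $s_1$. The chain rule for mutual information gives some $1\le t\le L_0$ with
$$I(s_1;y_{t+1}\mid y_1\dots y_t)\le(\log S)/L_0.$$
By (2), $B^*_uh_s/e^\top B^*_uh_s$ is the mean of $r(y_{t+1})$ given $u$ and $s_1=s$. Let $b_u$ be its mean given $u$ alone. Pinsker's inequality gives
$$\sum_{|u|=t}\sum_s\|(B^*_u-b_ue^\top B^*_u)h_s\|\le A/\sqrt{L_0}.$$
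The matrix $b_ue^\top B_u^*$ has rank at most one. Together with (b), this shows that $\sum_u\sigma_2(B^\theta_u)\le A/\sqrt{L_0}+AL_0\delta$, while $\sum_u\sigma_1(B^\theta_u)\le A$. These constants do not depend on $L_0$. For sufficiently large $L_0$, Cauchy–Schwarz gives $\sum_{|u|=t}\omega(B_u^\theta)\le1/2$.

Finally, $\omega$ is submultiplicative, since $\omega(B)^2$ is the norm of the exterior square of $B$. Cutting a string into pieces of length $t$ proves (c). ∎

### Proof of Proposition 6.3

By Proposition 6.2(b) and (5), $Y(u)$ is within a factor 2 of $\|B_u^\theta\|+\delta^{1/2}R(u)$ for every $\theta\in\Theta_0$. The error of linearizing $B^\theta$ has $Y$-norm at most $L^{O(1)}\delta^{7/4}\le\delta$. The second assertion therefore follows from (6).

For the first assertion, it suffices to bound $[\check B-B^*]_Y$. As above, $\hat\Sigma$ has rank $lm$ and $\|\hat\Sigma^+\|\le A$ with probability $0.99$. The seminorm ignores the last column, on which all derivatives vanish. On the other columns,
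$$\check B_u-B^*_u=\hat{\mathbf E}[\zeta_{t,u}\psi_t^\top]\hat\Sigma^+,\qquad\zeta_{t,u}=[[y_t\dots y_{t+\ell-1}=u]]\,r(y_{t+\ell})-B_u^*r(y_t).$$
Let $f=g_iv$ with $v^\top Gv=1$. Its inner product with this error is at most $A$ times the Frobenius norm of
$$Z_v=\hat{\mathbf E}\Big[\sum_u\frac{f_u^\top\zeta_{t,u}}{Y(u)}\,\psi_t^\top\Big].$$
Given $\mathcal F_t$, the term at position $t$ has mean zero. Its second moment is at most $A$, because $\|f\|_Y\le1$, the mass of $Y$ is at most $A$, and both $\Pr(u|s)$ and $\|B^*_u\|$ are at most $AY(u)$. Terms more than $\ell$ positions apart are uncorrelated. Hence $\mathbf E\|Z_v\|_F^2\le A\ell/K$.

Summing over a $G$-orthonormal basis gives expectation at most $A\ell\delta^2$. Apply Markov's inequality with failure probability $1/(400t_i^2)$. These probabilities sum to less than $0.01$, whatever the number of scales. ∎

### Proof of Proposition 6.4

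Write $B=B^{\theta_1}$ and $E_u=B_u^\theta-B_u$.

*Step 1: on a long window, the error is mostly a change of scale.* For each $\ell=2^i<L$, we construct weights $F_i\ge R$ of mass at most $A$, independent of $\theta$, and a decomposition
$$E_u=\lambda_uB_u+E'_u,\qquad|\lambda_u|\le A\ell^5\delta,\qquad\|E'\|_{F_i}\le A(i+1)\delta. \tag{7}$$
Let $k=8(i+1)L_0$. If $\ell\le2k$, take $F_i=R$ and $\lambda_u=0$, and apply Proposition 6.2(b).

Otherwise write $u=u^-u^0u^+$ with $|u^\pm|=k$, and put
$$R'(v)=R(v)+\ell^8\sigma_2(B_v),\qquad F_i(u)=R'(u^-)R(u^0)R'(u^+).$$
Proposition 6.2(a,c) bounds the mass.

Replace $B_{u^+}$ and $B_{u^-}$ by their best rank-one approximations. This produces a one-dimensional space $\mathcal L$ of matrices such that, for every $Z$, the matrix $B_{u^+}ZB_{u^-}$ lies within $2\ell^{-8}R'(u^+)\|Z\|R'(u^-)$ of $\mathcal L$. Also, $E_u$ differs from $B_{u^+}E_{u^0}B_{u^-}$ by at most $Ak\delta F_i(u)$. The nearest points $\bar B,\bar E\in\mathcal L$ to $B_u,E_u$ therefore satisfy
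$$\|B_u-\bar B\|\le2\ell^{-8}F_i(u),\qquad\|E_u-\bar E\|\le Ak\delta F_i(u),\qquad\|\bar E\|\le A\ell\delta F_i(u).$$

If $\|B_u\|\ge4\ell^{-4}F_i(u)$, define $\lambda_u$ by $\bar E=\lambda_u\bar B$. Then $|\lambda_u|\le A\ell^5\delta$ and $\|E'_u\|\le Ak\delta F_i(u)$.

For the other strings, take $\lambda_u=0$. They have $Y(u)\le10\ell^{-4}F_i(u)$ by (5). By Proposition 6.3, they contribute at most $10\ell^{-4}\|E\|_Y^2\le A\delta^2$ to $\|E'\|^2_{F_i}$. This proves (7).

Since $Y\le2R\le2F_i$, Proposition 6.3 also gives
$$\|E\|_{F_i}\le A(i+1)2^{i/2}\delta. \tag{8}$$

*Step 2: a dyadic expansion.* Apply $E_{uv}=B_vE_u+E_vB_u+E_vE_u$ recursively to the halves of a block. The error of the block becomes
$$\sum_{\text{letters }y}B_{\rm after}E_yB_{\rm before}+\sum_{\text{siblings }u,v}B_{\rm after}E_vE_uB_{\rm before}.$$
There are $L/2^{i+1}$ pairs of siblings of length $2^i$. For each pair,
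$$E_vE_u=\lambda_u\lambda_vB_vB_u+\big\{E'_vE_u+(E_v-E'_v)E'_u\big\}.$$
Multiply on the left by $e^\top$ and on the right by the vector $w_j$ of $\theta_1$, whose norm is at most $A/L$. The remainder $p_\theta-p_\theta^{\rm lin}$ then consists of four kinds of terms. We assign weights to the first three.

1. *The terms in braces.* Use the weight $L^{-1}2^{i/2}R(\text{before})F_i(u)F_i(v)R(\text{after})$. By (7) and (8), each term has squared norm at most $AL^{-1}(i+1)^42^{i/2}\delta^4$. Over all pairs, the masses sum to at most $A\sum_i2^{-i/2}$, and the squared norms to at most $A\delta^4\sum_i(i+1)^42^{-i/2}$.
2. *The nonlinear part of each $E_y$,* which has norm at most $A\delta^2q(y)$. Use the weight $L^{-1}R(\text{before})q(y)R(\text{after})$. The masses sum to at most $A$ and the squared norms to at most $A\delta^4$.
3. *The product of the whole block's error with the change in $w_j$.* Use the weight $R$. Since $t_{\log L}=1$, the norm is at most $A\sqrt L\delta\cdot A\delta/\sqrt L\le A\delta^2$.

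Let $F$ be the sum of these weights. It has mass at most $A$. By (1), these three kinds of terms together have $F$-norm at most $A\delta^2$, and hence $Q$-norm at most $A\delta^2/\sqrt\tau$.

The fourth kind consists of the terms $\lambda_u\lambda_vp_{\theta_1}$. Their sum is pointwise at most $L^{O(1)}\delta^2(|p^{\rm lin}_{\theta'}|+\delta R)$ in absolute value. Its $Q$-norm is at most $L^{O(1)}\delta^2(1+\delta/\sqrt\tau)\le\delta$. ∎

### Proof of Proposition 6.5

*Feasibility.* We have $\mathbf En_s=M\bar N\nu(s)/L$. The number of blocks in one sequence has second moment at most $\rho\bar N^2/L^2+\bar N/L$. By (5) and Chebyshev's inequality, all $n_s$ are within a factor 2 of their means with probability $0.99$.

The difference $\tilde w_j-w^*_j$ is a sum of martingale differences. Its mean square is $O(1/(K\hat N))$ for $j=0$ and $O(1/(KL))$ for $j=1$. Thus $\theta^*\in\Theta$ outside a further event of probability $0.01$.

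*Dependence between blocks.* Let $\mathcal G$ contain batches 1–3, the offsets, the stage assignments, and the states at all block boundaries. Given $\mathcal G$, the measure $p$ is fixed and the blocks are independent. Let $\bar p_k=\mathbf E[\hat p_k\mid\mathcal G]$.

The conditional law of a block depends only on its class $(j,s,s')$, where $s,s'$ are its boundary states. Let $Z$ be the number of stage $k$ blocks in a class. Let $\bar Z$ be $\alpha_k\Pr(s'|s)$ times $M\pi(s)$ for $j=0$, or times $n_s$ for $j=1$. Here $\Pr(s'|s)$ is the $L$-step transition probability. By (1),
$$\|\bar p_k-p\|_p^2\le\frac1{\alpha_kK}\sum_{\rm classes}\frac{(Z-\bar Z)^2}{\bar Z}.$$
Each $Z-\bar Z$ is a martingale sum with variance at most $\mathbf E\bar Z$. On the event above, $\bar Z\ge\mathbf E\bar Z/2$. Markov's inequality gives, except with probability $\alpha_k/100$,
$$\chi:=\|\bar p_k-p\|_p=O(k^2S/\sqrt K). \tag{9}$$

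*The weights.* Fix a stage and write $\tau=\tau_k$. If $Q\le\beta Q'$ with $\beta\ge1$, then $G(Q)^{-1}\preceq\beta G(Q')^{-1}$. The update is therefore a $1/2$-contraction in the metric $\max_z|\log(Q(z)/Q'(z))|$. Let $Q^\circ$ be its fixed point.

The initial distance is $O(\log K)$, since $G\succeq\mathrm{Id}/K$, $\|g_z\|\le K^{O(1)}R(z)$ and $Q_0\ge R/K$. The final $Q$ is thus within a factor 4 of $Q^\circ$. This remains true if each $G$ is computed only to within a factor 2.

Wherever $Q^\circ>Q_0$, we have $Q^\circ(z)=(\tau/D)g_z^\top G(Q^\circ)^{-1}g_z/Q^\circ(z)$. These values sum to at most $4\tau$, because the dimension is at most $4D$. Writing $\mathrm{lev}(z)=g_z^\top G^{-1}g_z/Q(z)^2$, we obtain
$$\mathrm{lev}\le64D/\tau,\qquad\sum_zQ\,\mathrm{lev}\le4D,\qquad\|(Q-4|p_\theta^{\rm lin}|)_+\|_1\le A\tau. \tag{10}$$

*The induction.* Choose $\Lambda$ much larger than $S^2$ and all the constants $A$ in this proof and in Proposition 6.4. For the current $\theta$, put
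$$V=(|p_\theta^{\rm lin}-p|-p/2)_+.$$
We claim that $\|V\|_1\le\tau_k/\Lambda$ on entering stage $k$. This holds for $k=J$, since $\|p_{\theta_1}-p\|_1\le L^{O(1)}\delta$.

Suppose that it holds at stage $k$. Then
$$p\le2Q+2V,\qquad Q\le6p+V'\quad\text{for some }V'\ge0\text{ with }\|V'\|_1\le A\tau. \tag{11}$$
If $v^\top Gv\le1$, then $f=gv/Q$ satisfies $f^2\le\mathrm{lev}$. Hence $\sum pf^2\le2+128D/\Lambda$. Since $S^2\le\min(4D,\Lambda)$, (9) gives
$$[\bar p_k-p]_Q\le\chi\sqrt{2+128D/\Lambda}=O(k^2\delta).$$

Similarly, $\sum p\,\mathrm{lev}=O(D)$. Cauchy–Schwarz and (10) then give $\sum\bar p_k\,\mathrm{lev}=O(D+D\chi/\sqrt\tau)=O(D)$. Condition on $\mathcal G$ and on the stages already used. Independence of the remaining blocks gives
$$\mathbf E\,[\hat p_k-\bar p_k]_Q^2\le\frac{\sum\bar p_k\,\mathrm{lev}}{\alpha_kK}=O(k^2\delta^2).$$
So $[\hat p_k-p]_Q=O(k^2\delta)$, except with a further probability $\alpha_k/100$.

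Proposition 6.4 bounds the linearization error by $2\delta$ throughout $\Theta$. Compare the new minimizer $\theta$ with $\theta^*$ and use (6). Both $p_\theta^{\rm lin}-p$ and $p_\theta-p$ then have $Q$-norm $O(k^2\delta)$.

Split either difference between $\{V'\le p\}$ and its complement. By (1) and (11), the two parts satisfy
$$\|\Delta_1\|_p=O(k^2\delta),\qquad\|\Delta_2\|_1\le Ak^2\delta\sqrt{\tau_k}.$$
The new $V$ has mass at most $\|\Delta_1\|_p^2/2+\|\Delta_2\|_1$. Since $k^2\delta=O(\sqrt{\tau_k}/\Lambda^2)$, this is at most $A\tau_k/\Lambda^2\le\tau_{k-1}/\Lambda$, which closes the induction.

The failure probabilities of the stages sum to less than $0.01$. Stage $k=1$ gives the proposition, with $\Lambda$ now absorbed into $A$. ∎

### Proof of Proposition 6.6

The estimated weights are signed, so we must also control their growth after an unlikely event. For strings $u$, put $P(u)=e^\top B^*_uv$ and $\hat P(u)=e^\top\hat B_u\hat v$. We treat two cases together:

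- Case I: $(v,\hat v)=(c^1,\hat c^1)$.
- Case II: $v=\hat v=h_s$ for a state $s\ne*$.

Let $L'=L/4$, fix an integer $k_{\max}$, and define the finite quantity
$$\Gamma=\max_{\|z\|\le1}\sum_{|u|=k_{\max}L'}|e^\top\hat B_uz|.$$
By (2), $\Gamma$ also bounds the corresponding sums for shorter strings.

Draw $j$ uniformly from $\{0,\dots,L'-1\}$. Let $\mathbf y_k$ be the prefix of length $j+(k+1)L'$, and let $u_k$ be its last $L'$ letters. Expectations are over $P$ and $j$. Abbreviate $p(u)=e^\top B_u^*w_1^*$ and $\hat p(u)=e^\top\hat B_u\hat w_1$, and put
$$Z_k=\frac{\hat P(\mathbf y_k)}{P(\mathbf y_k)},\qquad b_k=\frac{B^*_{\mathbf y_k}v}{P(\mathbf y_k)},\qquad b(u)=\frac{B_u^*w_1^*}{p(u)}.$$
Define $\hat b_k$ and $\hat b(u)$ in the same way from the estimates.

A prefix is *finished* if it contains a letter ending in $*$. An unfinished prefix of positive probability is *regular* if:

- (R1) $1/2\le Z_k\le2$;
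- (R2) $\hat p(u_k)\ge p(u_k)/2$ and $\|\hat b(u_k)\|\le K$;
- (R3) $\|b_k-b(u_k)\|\le1/K$ and $\|\hat b_k-\hat b(u_k)\|\le1/K$.

Any other unfinished prefix is *bad*. Let $T$ be the first index whose prefix is not regular, capped at $k_{\max}$. We regard the empty prefix $\mathbf y_{-1}$ as regular, with $Z_{-1}=1$.

Each position starts some $u_k$ with probability $1/L'$. The lower bound on $n_s$ therefore gives, for every $f\ge0$,
$$\mathbf E\sum_{k\ge0}[[\mathbf y_k\text{ unfinished}]]\,f(u_k)\le W\sum_up(u)f(u). \tag{12}$$
Here $W=8\hat N$ in Case I. In Case II, the bound on remaining lengths gives $W=A\hat N$.

*Conditional errors.* At a regular prefix, define $d_k$ by
$$\hat P(\mathbf y_ku')=Z_kP(\mathbf y_k)\big(P(u'|\mathbf y_k)+d_k(u')\big),$$
where $|u'|=2L'$, or $3L'$ if $k=-1$. For $k\ge0$ and $u=u_k$, (R3) shows that $P(\cdot|\mathbf y_k)$ is within $A/K$ of $p(\cdot|u)$ in $\ell_1$. It also shows that $d_k$ is within $A/K$ in $\ell_1$ of
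$$\sum_{i=1,2}\frac{\Delta_i(uu')-\Delta_i(u)p(u'|u)}{\hat p(u)},$$
where the $\Delta_i$ are marginalized as needed.

By (R2), the term $i=2$ has $\ell_1$ norm at most $4\sum_{u'}|\Delta_2(uu')|/p(u)$. The term $i=1$ has squared $p(\cdot|u)$-norm at most
$$f(u)=\frac4{p(u)}\sum_{u'}\frac{\Delta_1(uu')^2}{p(uu')}.$$
Remove from this term the points where $p(u'|u)>2P(u'|\mathbf y_k)$, and then those where its absolute value exceeds $P(u'|\mathbf y_k)$. The removed parts have $\ell_1$ norm at most $3f(u)+A/K$. Call what remains $d'_k$, and put $d_k''=d_k-d'_k$. Then $|d_k'|\le P(\cdot|\mathbf y_k)$ and $\|d'_k\|^2_{P(\cdot|\mathbf y_k)}\le2f(u)$.

In Case I, $d_{-1}=\hat N(\Delta_1+\Delta_2)(0,\cdot)$, and we split it in the same way. In Case II, take $d'_{-1}=0$. Proposition 6.2(b) and (5) then give $\|d''_{-1}\|_1\le AL\delta\le A\eta$.

Define
$$\alpha=\mathbf E\sum_{-1\le k<T}\|d'_k\|^2_{P(\cdot|\mathbf y_k)},\qquad\beta=\mathbf E\sum_{-1\le k<T}\|d''_k\|_1.$$
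By (12) and $\hat N\delta^2=\eta^2$,
$$\text{Case I: }\ \alpha=O(\eta^2),\ \beta\le A\eta^2;\qquad\text{Case II: }\ \alpha\le A\eta^2,\ \beta\le A\eta. \tag{13}$$

*Error up to time $T$.* The increment $Z_{k+1}-Z_k$ equals $Z_kd_k/P(\cdot|\mathbf y_k)$, with both measures marginalized to the next piece. For $k\ge0$, $d_k$ sums to zero, so centering $d'_k$ costs at most $\|d''_k\|_1$. Orthogonality of martingale increments now writes $Z_T-1$ as the sum of a term with second moment at most $4\alpha$ and a term with absolute mean at most $4\beta$.

Stopped prefixes of probability zero carry absolute $\hat P$-weight at most $2\beta$. Hence, on average over $j$,
$$\sum_{\text{stopped }\mathbf y}|\hat P(\mathbf y)-P(\mathbf y)|\le2\sqrt\alpha+6\beta. \tag{14}$$
The same decomposition shows that (R1) fails at time $T$ with probability $O(\alpha+\beta)$.

*The other failures.* The strings violating the first part of (R2) have $p$-mass at most $16\|\Delta_1\|_p^2+4\|\Delta_2\|_1$. Those violating only the second part have $p(u)\le2\|\hat B_u\hat w_1\|/K$, so their mass is at most $A/K$. By (12), (R2) fails with probability at most $AW\delta^2$.

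For (R3) we use the area inequality
$$\|(e^\top Bw)Bz-(e^\top Bz)Bw\|\le\|e\|\,\omega(B)^2\|z\|\|w\|.$$
Let $\mathbf y$ be the prefix preceding $u_k$, and let $z=\hat B_{\mathbf y}\hat v$. The lower bound on $n_s$ gives $P(\mathbf y_k)\le AL\,P(\mathbf y)p(u_k)$. If (R1) and (R2) hold, the second part of (R3) can therefore fail only when
$$P(\mathbf y_k)\le\omega(\hat B_{u_k})\sqrt{ALK\,\|z\|P(\mathbf y)}.$$
Proposition 6.2(c) gives $\sum_{|u|=L'}\omega(\hat B_u)\le K^{-4}$.

For $k\ge1$, regularity of $\mathbf y$ gives $\|z\|\le4KP(\mathbf y)$. For $k=0$, Cauchy–Schwarz gives $\sum_{\mathbf y}\sqrt{\|z\|P(\mathbf y)}\le A\sqrt K$. In both cases the failure probability per step is at most $1/K$. The same argument applies to the true operators. Using (12) to count the steps,
$$\Pr(\mathbf y_T\text{ is bad})\le A(\alpha+\beta+W\delta^2). \tag{15}$$

*Error after time $T$.* A finished prefix has the same deterministic continuation in both models. At a bad prefix $\mathbf y$, (2) gives $\|\hat B_{\mathbf y}\hat v\|\le\sqrt2\sum_y|\hat P(\mathbf yy)|$. The preceding regular prefix $\mathbf y_k$ satisfies
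$$|\hat P(\mathbf y_ku')|\le2P(\mathbf y_k)\big(2P(u'|\mathbf y_k)+|d''_k(u')|\big),$$
and $u'$ extends at least one letter beyond $\mathbf y$. So the sum of $\|\hat B_{\mathbf y}\hat v\|$ over bad stopped prefixes is $O(\Pr(\mathbf y_T\text{ is bad})+\beta)$. Their continuations have total absolute weight at most $\Gamma$ times this sum.

Combining this with (14) and (15), and marginalizing by (2), we obtain
$$\sum_{|u|=k_{\max}L'}|\hat P(u)-P(u)|\le2\sqrt\alpha+A(1+\Gamma)(\alpha+\beta+W\delta^2). \tag{16}$$

Apply (16) first in Case II. The vectors $h_s$ form a basis with inverse norm at most $A$, and the stop state contributes total weight 1. By (13), $\Gamma\le A+A\eta(1+\Gamma)$. Since $A\eta\le1/2$, we get $\Gamma\le A$, uniformly in $k_{\max}$.

In Case I, (16) is now at most $O(\eta)+A\eta^2$. Let $k_{\max}\to\infty$. ∎

### Proof of Theorem 5.1

The propositions give the error bound with probability at least $0.91$. It remains to implement the algorithm and to treat Condition 3.

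*Running time.* The seminorms and the matrices $G$ involve sums over the sample, which are explicit, and sums $\sum_uf(u)$ over all strings of a given length. In the latter, $f$ is efficiently computable and $|f|\le K^{O(1)}R$, because all weights are at least $R/K$.

Start one particle at the empty string. Let a particle at $u$ produce an independent $\mathrm{Poisson}(R(uy)/R(u))$ number of children at each $uy$. The expected number of particles at $u$ is $R(u)$. The sum of $f/R$ over the last generation is therefore unbiased.

By Proposition 6.2(a), each particle has at most $A$ expected descendants in any one generation. Counting pairs by their last common ancestor bounds the second moment of a generation's size by $AL$. Polynomially many repetitions thus compute all required sums to any fixed inverse power of $K$, with probability $0.99$.

Since $G\succeq\mathrm{Id}/K$, this changes each seminorm by at most $\delta$, which the bounds above absorb. What remains are singular value decompositions and convex quadratic programs of polynomial size. Inverse-polynomial accuracy suffices for these, since the radii can be chosen so that $\theta^*$ meets the inequality constraints with slack.

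*Condition 3.* We use the eigenvector method of Mossel and Roch (2006) and Anandkumar et al. (2012). Stack the matrices $C^{b|a}(v)$ over $b$ to form $\mathbf C^a(v)$, and let $\iota=(1,0,\dots,0)$. By (3), $\sigma_m(\mathbf C^a(\iota))\ge1/A$ and
$$\mathbf C^a(\iota)^+\mathbf C^a(v)=H^a\,\mathrm{diag}(vH^a)\,(H^a)^{-1}.$$
The columns of $H^a$ are $1/A$ apart. For a Gaussian $v$, except with probability as small a constant as we wish, $\|v\|\le A$ and the eigenvalues are $1/A$ apart for every $a$. We include this event in Proposition 6.1.

Apply the formula to $\tilde C$ and scale the eigenvectors to have first coordinate 1. Perturbation of simple eigenvectors gives a real $\tilde H^a$ within $A\delta$ of $H^a$, after relabeling the hidden states. Then $\tilde T^{b|a}=(\tilde H^b)^{-1}\tilde C^{b|a}(\iota)\tilde H^a$ is within $A\delta$ of $T^{b|a}$. The columns of $\tilde T^a$ sum to 1 because $\tilde\theta$ is normalized.

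Now parametrize $C$ by $(H,T)$ through the first formula in (3). Require the first rows of the $H^a$ to consist of ones and the columns of the $T^a$ to sum to 1. Keep $c^a_x$ and $w_j$ as separate parameters. Define $\Theta_0$ using a ball of radius $A\delta$ around $(\tilde H,\tilde T)$.

All these operators are normalized. The map $(H,T)\mapsto C$ is analytic, with first and second derivatives at most $A$ on a complex ball of radius $1/A$. Apart from the dimension, Propositions 6.2–6.6 use nothing else about the parametrization of $C$. The dimension is now at most $4(l^2m^2+lmn)$, and the inequalities $D\ge n$ and $S^2\le4D$ still hold for $D=l^2m^2+lmn$. ∎

### Proof of Theorem 5.2

We use Assouad's method (van der Vaart, 1998). Put $f=1/\bar N$ and start from a uniform state.

- State $s=(a,h)$ emits word $h$ with probability $1-f$. Otherwise it emits from a law $o'_s$ on the $n-m$ words above $m$.
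- It stops with probability $f$. With probability $f/8$ it jumps according to a law $t'_s$ on the other $lm-1$ states. Otherwise it stays.

Let $k=\max(lm-1,n-m)$, so that $lmk\ge(l^2m^2+lmn)/4$. Choose one of the families $o',t'$ whose support has size $k$, and keep the other uniform. In each law of the chosen family, form $\lfloor k/2\rfloor$ pairs of outcomes. Give each pair probabilities $(1\pm\gamma)/k$ with an independent uniform sign, where $\gamma\le1/2$.

Let $\phi_t=\xi_t\in\mathbb R^m$ be the indicator vector of $x_t$, or zero if $x_t>m$. Let $\psi_t=\upsilon_t$ equal $\xi_{t-1}$ if $t>1$ and $a_{t-1}=a_t$, and zero otherwise. Then $\Omega^a_1=\Omega_2^a=(1-f)^2T^{a|a}\Gamma^a$. The diagonal of $T^{a|a}$ is at least $7/16$, and its off-diagonal part has norm at most $3/32$. The initial stay alone gives $\nu(s)\ge8/(9lm)$. Conditions 1–3 follow with the stated constants.

Each state is visited at most $3\bar N/(lm)$ times in expectation. Flipping one sign therefore gives a Kullback–Leibler divergence of $O(M\gamma^2/(lmk))$ between the laws of the sample, even if the hidden states are revealed. Take $\gamma$ to be a small constant times $\sqrt{lmk/M}$. Then every guess of a sign is wrong with probability at least $1/4$. With probability at least $1/7$, at least one eighth of the guesses are wrong.

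Associate an observable event with the first outcome of each pair.

- For a jump from $s$ to $s'$, require that all words are at most $m$ and that the state changes exactly once, from $s$ to $s'$. Summing geometric series, the probability is $t'_s(s')$ times a fixed factor $\Omega(1/(lm))$.
- For an emission of $x$ from $(a,h)$, require that all labels are $a$ and that all words are $h$, except for a single $x$ after the first position. The probability is a fixed nonnegative combination of the values $o'_{a,h'}(x)$. The coefficient for $h'=h$ is $\Omega(1/(lm))$ and is at least seven times the sum of the others.

These events are disjoint. The probability of each differs from its value at $\gamma=0$ by $\Omega(\gamma/(lmk))$, in the direction of its own sign. Guess each sign by comparing the estimated weight of its event with that value. Each wrong guess then costs $\Omega(\gamma/(lmk))$ in $\ell_1$. The total error is $\Omega(\gamma)$ with probability at least $1/7$ over the signs and the sample, so this also holds for some fixed choice of signs. ∎
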